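\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\W}{\mathsf W}
\newcommand{\Wb}{\overline{\mathsf W}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Cluster-State Games Account for All Reversible Transport\\ of Probability Distributions in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shallow quantum circuit can map one classical distribution reversibly onto another that no short-range classical circuit can reach.
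The known example on a chain is a parity game on the cluster state.
We ask whether any other mechanism exists, and prove that in one dimension none does.
Every constant-depth locally reversible transport between classical distributions, whatever its gates, can be replaced by local classical operations and one classically controlled Clifford circuit.
That circuit is a Fourier transform, a nearest-neighbor quadratic phase and an inverse Fourier transform, on abelian groups whose orders are powers of two.
Nothing is assumed about the distributions, and the result is stable under superpolynomially small errors.
It follows that every such quantum-classical separation on a chain is witnessed by an all-versus-nothing parity game.
All powers of two are needed: a field of amplitudes suffices for all these transports if and only if it contains every root of unity of two-power order.
\end{abstract}

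\maketitle

\section{Introduction}

Phases of mixed states are defined by convertibility under shallow local channels~\cite{Coser}, often with the requirement that every gate can be undone locally~\cite{Sang,Ma}.
The same definition applies to probability distributions and is used in the study of generative models~\cite{Hu26}.
For distributions it comes in two versions, since the gates may be classical or quantum.

Hu and Gao recently showed that the two versions differ~\cite{HuGao}.
They gave two distributions on a chain that are related by a constant-depth unitary, although classical transport needs linear range.
Their circuit plays a parity game on the cluster state, of the kind known from Refs.~\cite{Barrett,BGK}.
They also gave a general recipe, allowing non-Clifford gates and nonlinear constraints, that turns a suitable all-versus-nothing (AVN) game into a separation.

This suggests a converse question: is the cluster-state game one source of reversible transport advantage among many, or the only one?
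There are reasons to expect many.
A chain can relay entanglement through any unitary error basis, and such bases come in continuous families~\cite{Werner}.
Bell inequalities can be violated without any AVN contradiction.
Non-Clifford gates are also known to add power to shallow circuits in other tasks~\cite{Zhang}.

We prove that in one dimension it is the only one.
Let a constant-depth locally reversible quantum circuit take $Q$ to $P$.
After a local and reversible classical re-encoding of each, the variables split into questions and data.
The data lie in abelian $2$-groups, and the two distributions differ only by signs of Fourier coefficients.
The signs are produced by the circuit of Ref.~\cite{HuGao}, with $\Z_2$ replaced by these groups (Theorem~\ref{thm:main}).
We assume no symmetry, translation invariance or decay of correlations.
Hence every separation comes from an AVN parity game (Corollary~\ref{cor:game}), and the normal form tolerates small errors (Theorem~\ref{thm:stable}).
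Conversely, each root of unity of two-power order is indispensable for some pair of distributions (Theorem~\ref{thm:field}).

The proof examines the state halfway through the circuit.
Like the Smolin state~\cite{Smolin}, it is classical with respect to two staggered pairings of its subsystems.
The dimension of the quantum information crossing an interval of such a state can only decrease as the interval grows.
Where it stops decreasing, the two pairings must be generalized Bell bases of one abelian group.
This happens within a bounded distance of every point, and it fixes the structure in between.

Several ingredients have precedents.
Support algebras are a standard tool for cellular automata and commuting Hamiltonians~\cite{SW,BV}.
Our descent on dimension resembles the analysis of dark subspaces~\cite{MK} and of factorization forests~\cite{Simon}.
The closest algebraic results are those of Tambara and Yamagami~\cite{TY}, where a self-duality forces a group to be abelian, and of Etingof and Gelaki~\cite{EG}, where finite groups with equivalent representation categories differ by a twist on an abelian $2$-subgroup (see Ref.~\cite{Galindo} for other fields).
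Those results start from a group or a fusion category, whereas here neither is given.
Our lower bound uses the link between string order and nonlocal games~\cite{DM} and the non-splitting of Clifford groups~\cite{KT}.
Dependence on the field of amplitudes or on the gate set is known for other network and sampling tasks~\cite{Renou,RealNet,GateSet}.

\section{Definition of reversible transport and cluster pairs}
\label{sec:def}

We work on a ring of $n$ sites.
A circuit of depth $d$ has $d$ layers of disjoint channel gates, each acting on two adjacent sites.
Gates may add or discard ancillas, and $D$ denotes the largest dimension of a site at any time.
Circuits with gates of bounded range take this form once sites are grouped.
A circuit is \emph{classical} if its gates are stochastic maps.

A circuit \emph{transports} $Q$ to $P$ if it maps $\diag(Q)$ to $\diag(P)$.
The transport is \emph{locally reversible} if every gate $g$ has a reversal $\tilde g$ on the same sites with $\tilde g g(\rho)=\rho$, where $\rho$ is the state entering the layer of $g$~\cite{Sang,Ma,HuGao}.
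Unitary circuits always qualify.
Running the reversals backwards gives a locally reversible transport from $P$ to $Q$.

For a finite abelian group $K$, let $\hat K$ be its group of characters.
A \emph{quadratic form} is a function $\Phi:K\to U(1)$ such that $\Phi(-k)=\Phi(k)$ and $\Phi(k+l)/[\Phi(k)\Phi(l)]$ is a bicharacter.
We write
\begin{equation}
\ker\Phi=\{k:\ \Phi(b+k)=\Phi(b)\Phi(k)\ \text{for all }b\}.
\end{equation}
On this subgroup $\Phi$ is an even homomorphism, so its values are $\pm1$.

\begin{definition}[Cluster pair]
Each cell $t$ of a ring holds a question $q_t$ and a data value $z_t\in\hat K_t$, where the group $K_t$ is determined by $q_t$.
On $\prod_tK_t$ let
\begin{equation}
\Phi_q(b)=\prod_t\phi_t(b_t)\,\omega_t(b_{t-1},b_t),
\label{eq:Phi}
\end{equation}
where $\phi_t$ is a quadratic form determined by $q_t$ and $\omega_t$ is a bicharacter determined by $(q_{t-1},q_t)$.
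Write $z(k)=\prod_tz_t(k_t)$.
Two distributions form a \emph{cluster pair} if, for some coefficients $c_q(k)$,
\begin{equation}
\begin{aligned}
\tilde Q(q,z)&=\sum_{k\in\ker\Phi_q}c_q(k)\,z(k),\\
\tilde P(q,z)&=\sum_{k\in\ker\Phi_q}\Phi_q(k)\,c_q(k)\,z(k).
\end{aligned}
\label{eq:pair}
\end{equation}
\end{definition}

A cluster pair is transported by the question-controlled Clifford circuit
\begin{equation}
C_q=\mathcal F^\dagger\,\diag(\Phi_q)\,\mathcal F ,
\label{eq:Cq}
\end{equation}
where $\mathcal F|z\rangle\propto\sum_b\overline{z(b)}\,|b\rangle$ is the on-site Fourier transform.
Indeed, let $Z^k|z\rangle=z(k)|z\rangle$.
Then $\mathcal FZ^k\mathcal F^\dagger$ is the shift by $k$, so $C_qZ^kC_q^\dagger=\Phi_q(k)Z^k$ for $k\in\ker\Phi_q$.
The chain of Ref.~\cite{HuGao} is the case $K_t=\Z_2$, in which $\mathcal F$, $\phi_t$ and $\omega_t$ are Hadamard, phase and controlled-$Z$ gates.

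\begin{theorem}[Cluster normal form]
\label{thm:main}
Suppose a locally reversible quantum circuit with parameters $d$ and $D$ transports $Q$ to $P$.
Put $\chi=D^{2d}$ and $R=12\,d\,3^{\chi}$.
Then the ring can be divided into cells of at most $R$ sites that carry a cluster pair $(\tilde Q,\tilde P)$ with the following properties.
\begin{enumerate}
\item[(i)] Every $|K_t|$ is a power of two.
\item[(ii)] Locally reversible classical circuits of depth $O(1)$ on the cells transport $Q$ to $\tilde Q$ and $P$ to $\tilde P$.
\end{enumerate}
All alphabets are bounded in terms of $d$ and $D$ alone.
\end{theorem}

An open chain is covered by closing it with a long stretch of sites of dimension one.
In the middle of that stretch every gate constructed below is trivial.

\section{Rigidity of quantum transport}
\label{sec:rigid}

If $n\le R$ we use a single cell, and Theorem~\ref{thm:main} is trivial.
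So assume $n>R$.
Divide the ring into an even number of \emph{blocks} $E_1,E_2,\ldots$, each with between $d$ and $2d$ sites and hence of dimension at most $\chi$.
We call $E_{2j-1}E_{2j}$ an \emph{input pair} and $E_{2j}E_{2j+1}$ an \emph{output pair}.
In this section lengths are counted in blocks.

\subsection{The midpoint state}

\begin{lemma}[Midpoint state]
\label{lem:mid}
There is a state $\sigma$ on the blocks that is diagonal in a product of bases of the input pairs, and also in a product of bases of the output pairs.
Let $Q_0$ and $P_0$ be its distributions in these two bases.
One layer of locally reversible classical gates on the respective pairs transports $Q$ to $Q_0$ and $P$ to $P_0$.
\end{lemma}

For a unitary circuit this is the usual regrouping of the gates into two staggered layers.
The general case is proved in Appendix~\ref{app:mid}.

Until Sec.~\ref{sec:assemble} we use only that $\sigma$ is Hermitian and diagonal on each adjacent pair.
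The \emph{components} of $\sigma$ on an interval $I$ are the operators $\tr_{I^c}[(1\otimes O)\sigma]$.
They generate a unital $*$-algebra $\cN_I$, the \emph{support algebra}.
We say that $\sigma$ is \emph{classical on $I$} if $\cN_I$ is commutative.
A subspace of the Hilbert space of $I$ is \emph{invariant} if $\cN_I$ preserves it, or equivalently if its projector commutes with $\sigma$.
We need three elementary facts.

(F1) For disjoint $I$ and $J$, we have $\cN_{IJ}\subseteq\cN_I\otimes\cN_J$.
Hence $\sigma$ is classical on every interval of even length.

(F2) If $\sigma$ is classical on $I$ and commutes with a product projector $\Pi_I\otimes\Pi'$, then $(\Pi_I\otimes\Pi')\sigma$ is classical on $I$.
Its components are $\Pi_Ix$, where $x$ is a component of $(1\otimes\Pi')\sigma(1\otimes\Pi')$.
These $x$ lie in $\cN_I$ and commute with $\Pi_I$.

(F3) If $\sigma=\sum_a|e_a\rangle\langle e_a|\otimes\sigma_a=\sum_a|e'_a\rangle\langle e'_a|\otimes\sigma'_a$ for two orthonormal bases, then the lists $(\sigma_a)$ and $(\sigma'_a)$ agree up to a permutation.
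Indeed, an operator $x$ occurs in each list with multiplicity $\dim\{v:\sigma(v\otimes w)=v\otimes xw\ \forall w\}$.
So such a change of basis acts on the distribution of $\sigma$ as a local bijection.

\subsection{Three intervals force a Weyl basis}

A \emph{Weyl system} on $\C^\nu$ consists of an abelian group $A$ of order $\nu^2$, a bicharacter $\beta$, and trace-orthogonal unitaries $\W_u$, $u\in A$, with
\begin{equation}
\W_u\W_v=\beta(u,v)\,\W_{u+v}.
\end{equation}
They span all matrices, so only $\W_0$ commutes with all of them.
The case $\nu=1$ is allowed.

\begin{lemma}[Three intervals]
\label{lem:three}
Let $V_1,V_2,V_3$ be invariant subspaces of three consecutive intervals of odd length.
Let $\cN$ be the support algebra of their union, and let $V\subseteq V_1\otimes V_2\otimes V_3$ be an irreducible $\cN$-module.
\begin{enumerate}
\item[(i)] $\dim V\le\min_i\dim V_i$.
\item[(ii)] If $V,V_1,V_2,V_3$ all have dimension $\nu$, there are orthonormal bases of the $V_i$ and a Weyl system such that the restriction of $\sigma$ to $V_1\otimes V_2\otimes V_3$ is
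\begin{equation}
\sum_{u\in A}\W_u\otimes\Wb_u\otimes\W_u\otimes\sigma_u .
\label{eq:triple}
\end{equation}
Here $\sigma_u$ acts on the rest of the system.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F1), the support algebra of the first two intervals has an orthonormal eigenbasis $\{\xi_a\}$ in $V_1\otimes V_2$.
That of the last two has one, $\{\eta_b\}$, in $V_2\otimes V_3$.
Thus $V_1\otimes V_2\otimes V_3$ is the orthogonal sum of the $\cN$-modules $\xi_a\otimes V_3$, and also of the $\cN$-modules $V_1\otimes\eta_b$.
Regard $\xi_a$ and $\eta_b$ as matrices.
The orthogonal projection from $\xi_a\otimes V_3$ to $V_1\otimes\eta_b$ is an intertwiner with matrix
\begin{equation}
T_{ab}=\xi_a\,\bar\eta_b .
\end{equation}
Some $\xi_a\otimes V_3$ contains a copy of $V$.
Some $T_{ab}$ is nonzero on this copy, and hence injective on it.
So $\dim V\le\operatorname{rank}T_{ab}\le\min_i\dim V_i$, which is (i).

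Now let all four dimensions be $\nu$.
Each $\xi_a\otimes V_3$ and each $V_1\otimes\eta_b$ either is a copy of $V$ or contains none.
The projector onto the sum of all copies of $V$ therefore acts trivially on $V_3$ and on $V_1$, so it has the form $1\otimes\Pi_2\otimes1$.
It fixes $\xi_a\otimes V_3$ for the $\xi_a$ found above, which has rank $\nu$.
Hence $\Pi_2=1$, and all these modules are copies of $V$.

By Schur's lemma each $T_{ab}$ is a multiple of a unitary.
Every index $a$ and every index $b$ occurs in some nonzero $T_{ab}$.
So all $\xi_a$ and $\eta_b$ are invertible, and all $T_{ab}$ are nonzero.
Fixing $b$ in $T_{ab}^\dagger T_{ab}\propto1$ shows that the unit-trace matrix $\xi_a^\dagger\xi_a$ does not depend on $a$.
Completeness gives $\sum_a\xi_a^\dagger\xi_a=\nu1$.
Thus every $\xi_a$, and then every $\eta_b$, is a multiple of a unitary.

Choose the bases of $V_1$ and $V_3$ so that $\xi_0$ and $\eta_0$ are multiples of the identity.
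Schur's lemma gives $T_{ab}\propto T_{0b}T_{00}^{-1}T_{a0}$, that is,
\begin{equation}
\xi_a\bar\eta_b\propto\bar\eta_b\xi_a .
\end{equation}
Conjugation by $\xi_a$ is therefore diagonal in the matrix basis $\{\bar\eta_b\}$.
So the $\xi_a$ generate an abelian subgroup $A$ of $PU(\nu)$.

A nonscalar representative of an element of $A$ fails to commute with some $\xi_a$.
Conjugation by this $\xi_a$ multiplies it by a phase other than $1$, so it is traceless.
Distinct elements of $A$ are thus trace-orthogonal, and $A$ consists of exactly the $\nu^2$ classes of the $\xi_a$.
Write $A$ as a product of cyclic groups, lift each generator to a unitary of the same order, and take ordered products.
This gives a Weyl system.

Under conjugation by $A$, the $\W_u$ are eigenvectors with distinct characters.
Each $\bar\eta_b$ is an eigenvector too, so it is a multiple of some $\W_u$.
It follows that $\W_v\otimes\Wb_v$ is diagonal in $\{\xi_a\}$ and $\Wb_v\otimes\W_v$ is diagonal in $\{\eta_b\}$.
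Both therefore commute with the restriction of $\sigma$.
A term $\W_u\otimes\Wb_{u'}\otimes\W_{u''}$ commutes with both for all $v$ only if $u=u'=u''$.
This proves (ii).
\end{proof}

\subsection{Weyl cuts at bounded spacing}

A \emph{Weyl cut} of an interval $I$ is a projector $\Pi=\Pi^-\otimes\Pi^0\otimes\Pi^+$ that commutes with $\sigma$, for a partition $I=I^-I^0I^+$ in which $I^0$ begins and ends at even-numbered blocks.
It comes with a Weyl system and with identifications
\begin{equation}
\begin{gathered}
\ran\Pi^-=G^-\otimes\C^\nu,\qquad\ran\Pi^0=\C^\nu,\\
\ran\Pi^+=\C^\nu\otimes G^+,
\end{gathered}
\end{equation}
such that $\Pi\sigma$ has the form~\eqref{eq:triple} on the three factors $\C^\nu$.
Tensoring a Weyl cut with the projector onto an invariant subspace of an adjacent interval gives another Weyl cut.

\begin{lemma}[Decomposition into cuts]
\label{lem:cuts}
On any interval of length $2\cdot3^\chi-1$, the identity is an orthogonal sum of Weyl cuts.
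\end{lemma}

\begin{proof}
Let $w_\nu=2\cdot3^{\chi-\nu}-1$, so that $w_\chi=1$ and $w_{\nu-1}=3w_\nu+2$.
We show by downward induction that on an interval of length $w_\nu$, the identity is an orthogonal sum of Weyl cuts and of projectors onto invariant subspaces of dimension at most $\nu$.
The case $\nu=\chi$ is trivial, and $\nu=0$ is the lemma.

Let $I$ have length $3w_\nu+2$.
Take consecutive subintervals $I_1,I_2,I_3$ of length $w_\nu$, starting at whichever of the first two blocks of $I$ is odd-numbered.
Decompose the identity on $I_1$ by induction.
In each term that is not a cut, decompose the identity on $I_2$, and then do the same on $I_3$.
Every resulting term is a Weyl cut or projects onto some $V_1\otimes V_2\otimes V_3$ with $\dim V_i\le\nu$.

If this space contains an irreducible module of dimension $\nu$, Lemma~\ref{lem:three} shows that the whole term is a Weyl cut with $I^0=I_2$.
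Otherwise it splits into invariant subspaces of dimension at most $\nu-1$.
The interval $I$ is a union of three odd intervals, namely $I_1I_2I_3$ and the two leftover blocks.
By Lemma~\ref{lem:three}(i), each of these subspaces tensored with the leftover blocks again splits into invariant subspaces of dimension at most $\nu-1$.
\end{proof}

Place at least three \emph{windows} of length $w_0$ around the ring, each starting at an odd-numbered block, separated by gaps of odd length at most $w_0$.
Cell $t$ is window $t$ together with the following gap, and has fewer than $R$ sites.
Write $1=\sum_{s_t}\Pi_{s_t}$ for the decomposition of window $t$.
The label $s_t$ determines the position of the cut and its Weyl system $(A_t,\beta_t)$.

\subsection{The segment between two cuts}

Fix $s_t$ and $s_{t+1}$.
Let $B_t=\ran\Pi^0_{s_t}$.
Let $F_t$ be the tensor product of $\ran\Pi^+_{s_t}$, the gap, and $\ran\Pi^-_{s_{t+1}}$, so that
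\begin{equation}
F_t=\C^{\nu_t}\otimes G_t\otimes\C^{\nu_{t+1}}
\end{equation}
for some space $G_t$.
Then $F_tB_{t+1}$ occupies a union of input pairs, and $B_tF_t$ a union of output pairs.
An operator on $F_t$ has \emph{degree} $k=(k^-,k^+)\in A_t\times A_{t+1}$ if it lies in $\W_{k^-}\otimes\End(G_t)\otimes\W_{k^+}$.

\begin{lemma}[Segment structure]
\label{lem:seg}
The identity on $F_t$ is an orthogonal sum of projectors $e_r$ of degree zero with the following properties.
For each $r$ there are a subgroup $K\subseteq A_t\times A_{t+1}$ and unitaries $f_k$ on $\ran e_r$ of degree $k$, for $k\in K$.
The $f_k$, over all $r$, span the support algebra of $\Pi_{s_t}\Pi_{s_{t+1}}\sigma$ on $F_t$.
Moreover,
\begin{equation}
X_k=f_k\otimes\Wb_{k^+},\qquad Y_k=\mu(k)\,\Wb_{k^-}\otimes f_k
\end{equation}
are multiples of the regular representation of $K$, where $\mu$ is a quadratic form with
\begin{equation}
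\frac{\mu(k+l)}{\mu(k)\mu(l)}=\frac{\beta_{t+1}(k^+,l^+)}{\beta_t(k^-,l^-)} .
\label{eq:mu}
\end{equation}
\end{lemma}

\begin{proof}
Expand $\sigma'=\Pi_{s_t}\Pi_{s_{t+1}}\sigma$ by Eq.~\eqref{eq:triple} at both cuts, with summation indices $k^-$ and $k^+$.
Each cut has a factor $\C^\nu$ outside $B_tF_tB_{t+1}$.
Tracing these two factors against Weyl operators selects a single term $k$.
So the support algebra $\mathcal B$ of $\sigma'$ on $F_t$ is generated by elements $f$ of definite degree $k$, for which $f\otimes\Wb_{k^+}$ and $\Wb_{k^-}\otimes f$ are components of $\sigma'$ on $F_tB_{t+1}$ and $B_tF_t$.

Hence $\mathcal B=\bigoplus_k\mathcal B_k$ is graded by degree.
By (F1) and (F2), $\sigma'$ is classical on $F_tB_{t+1}$ and on $B_tF_t$.
Taking products of generators, we find that all operators $f\otimes\Wb_{k^+}$, with $f\in\mathcal B_k$ and $k$ arbitrary, commute with one another.
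So do all operators $\Wb_{k^-}\otimes f$.

In particular $\mathcal B_0$ is central in $\mathcal B$.
Let $e_r$ be its minimal projectors.
For $f,f'\in e_r\mathcal B_k$ we have $f^\dagger f'\in\C e_r$.
So each nonzero $e_r\mathcal B_k$ is spanned by one unitary $f_k$, and the degrees that occur form a subgroup $K$.

The $X_k$ form a commuting projective representation of $K$, so we can choose the phases of the $f_k$ to make it an ordinary representation.
Then $f_kf_l=\beta_{t+1}(k^+,l^+)f_{k+l}$.
The operators $\Wb_{k^-}\otimes f_k$ therefore multiply with the bicharacter $\kappa(k,l)$ on the right of Eq.~\eqref{eq:mu}.
They commute, so $\kappa$ is symmetric.

Write $K$ as a product of cyclic groups with generators $g_i$ of order $n_i$.
Choose $\theta_i^2=\kappa(g_i,g_i)$, with $\theta_i^{n_i}=1$ when $n_i$ is odd.
Then
\begin{equation}
\mu\Big(\sum_im_ig_i\Big)=\prod_i\theta_i^{m_i^2}\prod_{i<j}\kappa(g_i,g_j)^{m_im_j}
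\end{equation}
is well defined, even, and satisfies Eq.~\eqref{eq:mu}.
So $Y$ is a representation.
For $k\ne0$ the operator $f_k$ is traceless, and hence so are $X_k$ and $Y_k$.
Both representations are thus multiples of the regular one.
\end{proof}

\subsection{Assembling the normal form}
\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q_t=(s_t,r_t,s_{t+1})$, which determines the group $K_t$ and the form $\mu_t$ of Lemma~\ref{lem:seg}.
The projectors $\Pi_q=\prod_t\Pi_{s_t}e_{r_t}$ commute with $\sigma$ and sum to the identity.
Call $k\in\prod_tK_t$ \emph{matched} if $k_{t-1}^+=k_t^-$ for all $t$, and put $\lambda(k)=\prod_t\mu_t(k_t)$.
By Eq.~\eqref{eq:triple} and Lemma~\ref{lem:seg}, $\Pi_q\sigma$ is a linear combination of the operators $\bigotimes_t(\Wb_{k_t^-}\otimes f_{k_t})$ with $k$ matched.
Grouping each $B_t$ with its left or its right neighbor gives
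\begin{equation}
\Pi_q\sigma=\sum_{k}c_q(k)\bigotimes_tX_{k_t}
=\sum_{k}c_q(k)\overline{\lambda(k)}\bigotimes_tY_{k_t}.
\label{eq:global}
\end{equation}

Define
\begin{equation}
\Phi_q(b)=\prod_t\mu_t(b_t)\,\beta_t(b_t^--b_{t-1}^+,\,b_t^-).
\end{equation}
This has the form~\eqref{eq:Phi}; we set $\omega_t=1$ for neighboring questions that disagree on $s_t$, which never occur.
Let $k$ be matched and $u_t=k_t^-$.
Then $\Phi_q(k)=\lambda(k)$, and Eq.~\eqref{eq:mu} shows that $\Phi_q(b+k)/[\Phi_q(b)\Phi_q(k)]$ equals
\begin{equation}
\prod_t\frac{\beta_{t+1}(b_t^+,u_{t+1})}{\beta_t(b_t^-,u_t)}\,\frac{\beta_t(b_t^-,u_t)}{\beta_t(b_{t-1}^+,u_t)}=1 .
\end{equation}
So $k\in\ker\Phi_q$, and $\lambda(k)=\pm1$.

Let $\tilde Q$ be the law obtained from $\sigma$ by measuring $q$ and then, on each $F_tB_{t+1}$, the character $z_t$ of the representation $X$.
Define $\tilde P$ in the same way from $Y$.
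In both cases every joint eigenspace has dimension $\operatorname{rank}\Pi_q/\prod_t|K_t|$.
Absorbing this factor into $c_q$ turns Eq.~\eqref{eq:global} into Eq.~\eqref{eq:pair}.
Thus $(\tilde Q,\tilde P)$ is a cluster pair.

We pass from $Q_0$ to $\tilde Q$ in three classical steps.
First, fix $s_t$ and split cell $t$ just after $I^0$ into two intervals of even length.
By (F2), $\Pi_{s_t}\sigma$ is classical on both.
So the cell has an \emph{adapted} basis that diagonalizes $\sigma$, labeled by $s_t$ and by one index for each side of the split.
By (F3), changing to this basis is a bijection inside the cell.

Second, given $s_t$ and $s_{t+1}$, the right index of cell $t$ and the left index of cell $t+1$ label a basis of $F_tB_{t+1}$ that diagonalizes $\Pi_{s_t}\Pi_{s_{t+1}}\sigma$.
Another such basis is labeled by $r_t$, $z_t$ and a multiplicity index $j_t$.
By (F3), changing to it is a bijection on two adjacent cells, controlled by $s_t$ and $s_{t+1}$.

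Third, copy $s_{t+1}$ into cell $t$ and discard $j_t$.
By Eq.~\eqref{eq:global}, conditioned on everything else, $j_t$ is uniform on a set determined by $q_t$.
So this step is locally reversible, and it yields $\tilde Q$.

The same steps take $P_0$ to $\tilde P$, with each window joined to the preceding gap and split just before $I^0$.
Together with Lemma~\ref{lem:mid}, this proves (ii).

Finally, split $K_t=K_t'\times K_t''$ into its $2$-part and its odd part.
The form $\Phi_q$ and its kernel split accordingly.
On the odd part of the kernel, $\Phi_q$ is a homomorphism to $\{\pm1\}$ and so equals $1$.
Append the odd part of $z_t$ to the question $q_t$.
Equation~\eqref{eq:pair} then holds with the groups $K_t'$, which proves (i).
\end{proof}

\section{From transport advantage to nonlocal games}
\label{sec:games}

Every cluster pair defines a parity game.
The question string $q$ is drawn from $\tilde Q$, and player $t$ answers with $a_t\in\hat K_t$.
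The players win if
\begin{equation}
\prod_ta_t(k_t)=\Phi_q(k)\qquad\text{for all }k\in\ker\Phi_q .
\end{equation}
Quantum players always win, by applying $C_q$ to the trivial characters and measuring.

\begin{corollary}[Every separation is all-versus-nothing]
\label{cor:game}
In the setting of Theorem~\ref{thm:main}, for every $\ell\ge1$ at least one of the following holds.
\begin{enumerate}
\item[(i)] A locally reversible classical circuit of range $O(\ell R)$ transports $Q$ to $P$.
\item[(ii)] No classical strategy in which each player sees only the questions within $\ell$ cells wins the parity game of $(\tilde Q,\tilde P)$ with certainty.
\end{enumerate}
\end{corollary}

\begin{proof}
If (ii) fails, fix the randomness of a perfect strategy to obtain a deterministic one, $a(q)$.
By Eq.~\eqref{eq:pair}, the reversible map $z_t\mapsto z_t\,a_t(q)$ sends $\tilde Q$ to $\tilde P$.
Compose it with the classical circuits of Theorem~\ref{thm:main}.
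\end{proof}

This is a one-dimensional converse to the nonlocal-game transport theorem of Ref.~\cite{HuGao}.
It also shows that the nonlinear constraints and general gates allowed there can always be traded for cluster pairs.

The normal form does not depend on exactness.

\begin{theorem}[Stability]
\label{thm:stable}
For all $d$ and $D$ there are $C,c>0$ with the following property.
Suppose the output condition and the reversal conditions in Theorem~\ref{thm:main} hold only up to trace-norm error $\varepsilon$.
Then its conclusion holds with an exact cluster pair, and with classical circuits whose output and reversal errors are at most $n^C\varepsilon^c$.
\end{theorem}

The proof is in Appendix~\ref{app:stable}.
In particular, superpolynomially small errors, as allowed in Ref.~\cite{Sang}, remain superpolynomially small.

\section{Hardness without roots of unity}
\label{sec:field}

Say that a circuit is \emph{defined over} a field $\F\subseteq\C$ if each of its Kraus operators is a scalar multiple of a matrix over $\F$.
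All classical circuits are defined over $\mathbb Q$.
Qubit Clifford circuits with Pauli measurements and classical control are defined over $\mathbb Q(i)$.
By Theorem~\ref{thm:main}, the field generated by the roots of unity of two-power order suffices for every constant-depth reversible transport.
We now show that no smaller field does.

Let $N\ge4$ be a power of two and $\zeta=e^{2\pi i/N}$.
Take a ring of three arcs of $L$ sites each, where $24$ divides $L$, with a data value $y_j\in\Z_N$ at every site.
The site $p_a$ that lies $L/2$ steps into arc $a$ also holds a uniformly random question $q_a=(s_a,x_a)\in\{\pm1\}\times\{0,\ldots,N-1\}$.
Let $M_q$ be the adjacency matrix of the ring, with weight $s_a$ on the edge $(p_a,p_a+1)$ and diagonal entry $x_a$ at $p_a$.
Put
\begin{equation}
\Phi_q(b)=\exp\!\big(i\pi\,b^TM_qb/N\big),\qquad b\in\Z_N^{3L}.
\end{equation}
Then $\ker\Phi_q=\ker M_q$ over $\Z_N$.

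Given $q$, let $Q^{(N)}$ be uniform on the image of $M_q$, and let $P^{(N)}$ be uniform on the solutions of
\begin{equation}
\zeta^{u^Ty}=\Phi_q(u)\qquad\text{for all }u\in\ker M_q .
\label{eq:win}
\end{equation}
These form a cluster pair, so Eq.~\eqref{eq:Cq} transports one to the other in constant depth.
As in Ref.~\cite{HuGao}, the source has a classical sampler of depth two, namely $y=M_qr$ with $r$ uniform.

\subsection{All-versus-nothing obstruction}

Away from the marked sites, $M_qu=0$ is the recurrence $u_{j+1}=-u_{j-1}$, which has period four.
Let $v_a=(u_j,u_{j-1})$, where $j$ is the first site of arc $a$.
Solving the recurrence through $p_a$ gives $v_{a+1}=g_av_a$, where
\begin{equation}
g_a(\alpha,\gamma)=s_a\,(\alpha,\ \gamma+x_a\alpha).
\label{eq:transfer}
\end{equation}
Call $q$ \emph{closed} if $s_1s_2s_3=1$ and $N$ divides $X=x_1+x_2+x_3$.
Any two questions extend to a closed triple.

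For closed $q$, every $v_1=(\alpha,\gamma)$ determines a kernel vector $u$.
If we solve the recurrence over the integers once around the ring, the only nonzero entry of $M_qu$ is $X\alpha$, at the first site.
Hence $\Phi_q(u)=(-1)^{\alpha X/N}$.

The next lemma is a game version of the non-splitting of the Clifford group in dimensions divisible by four~\cite{KT}.

\begin{lemma}[No classical strategy]
\label{lem:avn}
There are no linear maps $h_a(q_a):\Z_N^2\to\Z_N$ such that $\prod_a\zeta^{h_a(q_a)v_a}=(-1)^{\alpha X/N}$ for all closed $q$ and all $v_1=(\alpha,\gamma)$.
\end{lemma}

\begin{proof}
Regard $\alpha$ and $\gamma$ as coordinate functionals.
The abelian group $\Gamma=\{\pm1\}\times\Z_{2N}$ acts on $\Z_N^2$ by Eq.~\eqref{eq:transfer}.
Extend $h_a$ to $\Gamma$ by $h_a(s,x+N)=h_a(s,x)+\frac N2\alpha$.
The condition becomes
\begin{equation}
h_1(g_1)+h_2(g_2)g_1+h_3(g_3)g_1g_2=0
\end{equation}
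whenever $g_1g_2g_3=1$ in $\Gamma$.
Thus $h_1(g)+h_2(g')g=h_1(1)+h_2(gg')$.
Subtracting the case $g'=1$ shows that $\psi=h_2-h_2(1)$ obeys
\begin{equation}
\psi(gg')=\psi(g)+\psi(g')g .
\end{equation}

Let $t=(1,1)$, and let $m$ be the coefficient of $\gamma$ in $\psi(t)$.
Then $\frac N2\alpha=\psi(t^N)=m\binom N2\alpha$, so $m$ is odd.
For $\iota=(-1,0)$, comparing the coefficients of $\gamma$ in $\psi(t\iota)=\psi(\iota t)$ gives $2m=0$ in $\Z_N$.
Since $4$ divides $N$, $m$ is even, a contradiction.
\end{proof}

\subsection{Arbitrary quantum channels}

We use the fundamental theorem of matrix product states~\cite[Theorem~1]{Molnar}.
Call a tensor $S(o)$ injective if its matrices span the full matrix space.
If two rings of at least three injective tensors $S_a$ and $S'_a$ generate the same vector, then $S_a'(o)=V_aS_a(o)V_{a+1}^{-1}$ for some invertible matrices $V_a$.

\begin{theorem}[Every power of two is needed]
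\label{thm:field}
Suppose a circuit defined over $\F$, of depth at most $L/6-2$, transports $Q^{(N)}$ exactly to $P^{(N)}$.
Then $e^{2\pi i/N}\in\F$.
The circuit need not be reversible, and its site dimensions may be any finite numbers.
\end{theorem}

\begin{proof}
Prepend the sampler of $Q^{(N)}$, and cut each arc into three equal parts.
Regroup the gates as in Appendix~\ref{app:mid}.
The circuit then prepares independent states across the nine boundaries and acts separately on each part.
Record all Kraus indices as extra outputs, and rescale the Kraus operators to have entries in $\F$.
This does not change which outputs are possible.

Each boundary now carries a vector $\sum_i\varphi_i\otimes\varphi_i'$ over $\F$, with both families linearly independent.
Each part applies a family of functionals over $\F$ with no common kernel.
So the output amplitudes form a ring of nine injective tensors over $\F$.

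Multiply the three tensors of arc $a$ to get $S_a(o)$.
This tensor stays injective when $o$ is restricted to a fixed question $q_a$.
Indeed, the outer factors span all matrices, and the middle factor is nonzero for some output because $q_a$ occurs.

For a kernel vector $u$, the contribution of arc $a$ to $\zeta^{u^Ty}$ is a character $\theta_o(v_a)$ of $\Z_N^2$ determined by $o$.
For closed $q$, Eq.~\eqref{eq:win} and the fundamental theorem give
\begin{equation}
\theta_o(v_a)\,S_a(o)=c_a\,V_a\,S_a(o)\,V_{a+1}^{-1},
\label{eq:gauge}
\end{equation}
with $c_1c_2c_3=(-1)^{\alpha X/N}$.
By injectivity, the $a$th equation alone determines $V_a$ and $V_{a+1}$ up to scalars.
So $V_a$ is a function of $(q_a,v_a)$ and also of $(q_{a-1},v_a)$.
Since any two questions extend to a closed triple, it depends on $v_a$ alone.

As $\theta_o$ is a character, $V_a$ is a projective representation of $\Z_N^2$.
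Normalize it so that $V_a(v)V_a(v')=\zeta^{j_a\alpha\gamma'}V_a(v+v')$, where $v=(\alpha,\gamma)$ and $v'=(\alpha',\gamma')$.
Now $c_a$ depends only on $q_a$ and $v_a$.
Applying Eq.~\eqref{eq:gauge} twice gives
\begin{equation}
\frac{c_a(v+v')}{c_a(v)c_a(v')}=\zeta^{\,j_a\alpha\gamma'-j_{a+1}\alpha(\gamma'+x_a\alpha')} .
\end{equation}
The left side is symmetric in $v$ and $v'$, so all $j_a$ equal one value $j$ modulo $N$.
If $j$ were even, each $c_a(v)\,\zeta^{(j/2)x_a\alpha^2}$ would be a character.
For closed $q$ the product of these three characters would still be $(-1)^{\alpha X/N}$, contradicting Lemma~\ref{lem:avn}.
So $j$ is odd.

Let $\tau$ be an automorphism of $\F(\zeta)$ over $\F$, extended to $\C$, and write $\tau(\zeta)=\zeta^l$ with $l$ odd.
It fixes $S_a(o)$ and sends $\theta_o(v)$ to $\theta_o(lv)$.
By Eq.~\eqref{eq:gauge}, $\tau(V_a(v))\propto V_a(lv)$.
The commutator of $V_a(1,0)$ and $V_a(0,1)$ is $\zeta^j$, so applying $\tau$ gives $\zeta^{jl}=\zeta^{jl^2}$.
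Since $jl$ is odd, $l\equiv1\pmod N$.
The Galois group is therefore trivial, and $\zeta\in\F$.
\end{proof}

Thus a field suffices for all constant-depth reversible transports in one dimension exactly when it contains every root of unity of two-power order.
In particular, the groups in Theorem~\ref{thm:main} cannot be restricted to any fixed exponent, and qubit Clifford circuits fail for $N=8$.

\section{Discussion}

On a chain, requiring a reversible circuit to have classical endpoints removes all the continuous freedom in its gates.
Up to local classical operations, what remains is a sign $\Phi_q(k)$ attached to each conserved parity check.
Odd primes and non-Clifford gates contribute nothing, while every power of two contributes something new.

Our bounds have two limitations.
The cell size $R$ is independent of $n$ but doubly exponential in the depth, so Theorem~\ref{thm:main} says nothing about circuits of polylogarithmic depth.
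Theorem~\ref{thm:stable} needs inverse-polynomial error, with exponents that we have not computed.
We do not know whether either limitation is intrinsic.

The proof uses one dimension through the bound $\chi$ on what can cross a cut.
In the plane a cut has unbounded dimension, and the descent in Lemma~\ref{lem:cuts} does not terminate.
Whether cubic phases or odd primes become necessary there is open.

\clearpage
\appendix
\onecolumngrid
\begin{center}
{\large\textbf{Supplementary Materials}}
\end{center}

\section{Construction of the midpoint state}
\label{app:mid}

Order the gates causally: one gate precedes another if they are joined by a chain of overlapping gates in increasing layers.
For a set $S$ of gates that contains the past of each of its members, let $\rho_S$ be the result of applying $S$ to $\diag(Q)$.
The following is the localizability property of Ref.~\cite{Sang}, in the form we need.

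\begin{lemma}[Removing a gate]
\label{lem:remove}
If $g$ is maximal in such a set $S$, then $\tilde g(\rho_S)=\rho_{S\setminus\{g\}}$.
\end{lemma}

\begin{proof}
We use induction on the layer of $g$.
Let $T$ be the set of all gates in earlier layers, and let $S_0\subseteq T$ be the past of $g$.
By hypothesis $\tilde gg(\rho_T)=\rho_T$.
The gates of $T\setminus S_0$ are disjoint from $g$, so their reversals commute with $g$ and $\tilde g$.
Apply these reversals to both sides, in order of decreasing layer.
By induction we obtain $\tilde gg(\rho_{S_0})=\rho_{S_0}$.
The gates of $S$ outside $S_0\cup\{g\}$ are also disjoint from $g$.
Applying them to both sides proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
Let $S$ consist of the gates that neither cross a boundary between input pairs nor lie in the future of a gate that does.
They form channels $\mathcal E_j$, one on each input pair.
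Every other gate lies within $d$ sites of such a boundary.
So the other gates form channels $\mathcal G_j$, one on each output pair.
Put $\sigma=\rho_S$.
By Lemma~\ref{lem:remove}, the reversed channels satisfy
\begin{equation}
\begin{aligned}
\sigma&=\Big(\bigotimes_j\mathcal E_j\Big)\diag(Q),&\qquad\tilde{\mathcal E}_j\mathcal E_j\diag(Q)&=\diag(Q),\\
\sigma&=\Big(\bigotimes_j\tilde{\mathcal G}_j\Big)\diag(P),&\qquad\mathcal G_j\tilde{\mathcal G}_j\diag(P)&=\diag(P).
\end{aligned}
\label{eq:twosides}
\end{equation}
The two lines have the same form, so we treat only the first.

For each possible value $x$ of the variables outside pair $j$, let $\rho_x=\mathcal E_j(\diag Q(\cdot|x))$.
Then $\tilde{\mathcal E}_j(\rho_x)=\diag Q(\cdot|x)$.
Consider the channel $\Lambda_j$ that applies $\tilde{\mathcal E}_j$, measures in the computational basis, and applies $\mathcal E_j$.
It fixes every $\rho_x$.
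Copying the measurement outcome turns it into a channel with two outputs, each having marginal $\rho_x$.
By the no-broadcasting theorem~\cite{Barnum}, states that admit such a channel commute.

Let $\Delta_j$ be dephasing in a common eigenbasis of the $\rho_x$.
Then $\Delta_j\mathcal E_j\diag(Q)=\mathcal E_j\diag(Q)$, and so $\Delta_j\sigma=\sigma$.
The stochastic maps $\Delta_j\mathcal E_j$ transport $Q$ to $Q_0$.
Each is reversed by $\tilde{\mathcal E}_j$ followed by measurement in the computational basis.
\end{proof}

\section{Proof of stability}
\label{app:stable}

Call a quantity \emph{small} if it is at most $n^C\varepsilon^c$, with $C,c>0$ depending only on $d$ and $D$.
We use the {\L}ojasiewicz inequality~\cite{BCR}: if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^c$ for some $C,c>0$.
It applies because each step of the exact proof concerns an interval of bounded dimension.

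\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{The midpoint state.}
In the proof of Lemma~\ref{lem:remove}, the largest error $e_i$ for gates in the first $i$ layers obeys $e_i\le\varepsilon+2nd\,e_{i-1}$.
So Eq.~\eqref{eq:twosides} holds up to small errors, and $f=\mathbb E_x\|\Lambda_j\rho_x-\rho_x\|_2^2$ is small.
Let $g$ be the minimum of $\mathbb E_x\|\Delta\rho_x-\rho_x\|_2^2$ over all dephasings $\Delta$ of the pair.
Both are continuous semialgebraic functions of the measure-and-prepare channel $\Lambda_j$ and of $\mathbb E_x\,\rho_x\otimes\rho_x$, which range over compact semialgebraic sets.
By no-broadcasting, $f=0$ implies $g=0$.
So $g$ is small, and Lemma~\ref{lem:mid} holds up to small errors.

\emph{Measuring the distance from an algebra.}
For a unital $*$-algebra $\mathcal A$ on an interval, let $\mathsf E_{\mathcal A}$ be the Hilbert--Schmidt projection onto $\mathcal A\otimes\End(\text{rest})$.
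It is a channel.
Put $\delta_{\mathcal A}(\tau)=\|\tau-\mathsf E_{\mathcal A}\tau\|_2^2$.
For $\tau=\sqrt\sigma$,
\begin{equation}
\delta_{\mathcal A}(\tau)\le\|\sigma-\mathsf E_{\mathcal A}\sigma\|_1\le4\sqrt{\delta_{\mathcal A}(\tau)} .
\label{eq:PS}
\end{equation}
The first bound follows from the Powers--St{\o}rmer inequality $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$~\cite{PS}.
The second follows from $\|\tau^2-(\mathsf E_{\mathcal A}\tau)^2\|_1\le2\|\tau-\mathsf E_{\mathcal A}\tau\|_2$.

We use the diagonal algebras of bases, together with the \emph{cut algebra} of a window and the \emph{segment algebra} of two consecutive windows:
\begin{align}
\mathcal A_{\rm cut}&=\bigoplus_s\End(G_s^-)\otimes\operatorname{span}\{\W_u\otimes\Wb_u\otimes\W_u\}\otimes\End(G_s^+),\\
\mathcal A_{\rm seg}&=\bigoplus_{s_t,s_{t+1}}\End(G^-_{s_t}\otimes B_t)\otimes\operatorname{span}\{f_k\}_{r,k}\otimes\End(B_{t+1}\otimes G^+_{s_{t+1}}).
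\end{align}

\emph{Two local implications.}
Section~\ref{sec:rigid} proves the following for any Hermitian operator $\tau$ on a bounded interval $J$ and an environment, provided that $\tau$ is diagonal in given bases of all adjacent pairs in $J$.
\begin{enumerate}
\item[(a)] If $J$ is a window with its two gaps, then $\tau$ lies in some cut algebra and is diagonal in some adapted input and output bases for it.
\item[(b)] If $J$ is two windows with the gap between them, and $\tau$ lies in given cut algebras of both, then $\tau$ lies in some segment algebra for them.
\end{enumerate}
In each case let $f$ be the sum of the $\delta_{\mathcal A}(\tau)$ in the hypothesis.
Let $g$ be the sum of those in the conclusion, minimized over all structures of the stated kind.

There are finitely many discrete types of structure, each specifying positions, dimensions, groups and forms.
For each type the remaining data are bases, isometries and unitaries subject to polynomial equations.
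They form a compact algebraic set, on which $\mathsf E_{\mathcal A}$ is polynomial.
In (b) we write $e_r$ and $f_k$ in the coordinates $\C^{\nu_t}\otimes G_t\otimes\C^{\nu_{t+1}}$, so the set over which we minimize depends only on the types of the two cut algebras.
Thus $f$ and $g$ are continuous and semialgebraic.

Expand $\tau=\sum_ih_i\otimes\tau_i$ in a Hermitian orthonormal operator basis on $J$.
Both $f$ and $g$ depend on $\tau$ only through the real Gram matrix $\tr(\tau_i\tau_j)$.
We may therefore take the environment to be a copy of $J$, and the operators with $\|\tau\|_2=1$ then form a compact set.
The {\L}ojasiewicz inequality gives $g\le Cf^c$.

\emph{Rounding.}
Apply this bound to $\tau=\sqrt\sigma$, first with (a) in every window and then with (b) in every segment.
By Eq.~\eqref{eq:PS}, each of the resulting channels $\mathsf E_{\mathcal A}$ changes $\sigma$ by a small amount.
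Apply all cut channels to $\sigma$ and then all segment channels, and call the result $\sigma'$.
By telescoping, $\|\sigma-\sigma'\|_1$ is small.
Given the labels $s$, a segment channel acts on $F_t$ alone and preserves degrees.
So $\sigma'$ lies in all cut and segment algebras at once.
It therefore satisfies Eq.~\eqref{eq:global} exactly, and defines an exact cluster pair.

\emph{The classical circuits.}
The state $\sigma$ is within small distance of its dephasing in each of the three bases used in Sec.~\ref{sec:assemble}: the pair basis, the adapted basis, and the basis labeled by $(s,r,z,j)$.
Replace each local bijection from $\{e_a\}$ to $\{e'_b\}$ by the stochastic matrix $|\langle e'_b|e_a\rangle|^2$, and reverse it by the transpose.
On states diagonal in $\{e_a\}$ this gate is dephasing in $\{e_b'\}$, and its reversal is dephasing in $\{e_a\}$.
Each of these changes $\sigma$ by a small amount, so all output and reversal errors are small.
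The last two steps, discarding $j_t$ and moving the odd parts into the questions, are exact for $\sigma'$.
The output side is treated in the same way.
\end{proof}

\end{document}
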